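\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cvloi}{\stackrel{d}{\longrightarrow}}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\OP}{O_{\rm P}}

\begin{document}

\begin{center}
{\large\bf An efficient Pickands type estimator that is asymptotically normal\\ on every domain of attraction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract} $-$ Gardes and Girard obtained the limit law of a Pickands type estimator of the extreme value index $\xi$ under a differentiability assumption and a second order assumption. Their limit is Gaussian only if $\xi<-1/2$, and the rate is logarithmic if $\xi\ge0$. We construct a location and scale invariant estimator, based on the $k$ largest observations, which needs neither assumption. Around a deterministic centering that tends to $\xi$, it is asymptotically Gaussian at rate $\sqrt k$ for every real $\xi$, every distribution in the domain of attraction and every intermediate sequence $k$. Its asymptotic variance is the optimal one, $\max\{(1+\xi)^2,\xi^2\}$. An example shows that the maximum likelihood estimator does not have this property. For the original estimator of Gardes and Girard, we replace the second order assumption by a necessary and sufficient condition and make the limit explicit at $\xi=-1/2$.

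\section{Introduction}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations with distribution function $F$. Write $U(s)=F^{\leftarrow}(1-1/s)$ and $\varphi_\theta(x)=\int_1^xu^{\theta-1}du$. The distribution $F$ lies in the maximum domain of attraction with index $\xi\in\R$ exactly when, for some positive function $a$,
\begin{equation}\label{first}
\lim_{s\to\infty}\frac{U(sx)-U(s)}{a(s)}=\varphi_\xi(x),\qquad x>0;
\end{equation}
see \cite{HF}. The index is usually estimated from the $k$ largest observations, where $k=k(n)$ is {\it intermediate}, that is, $k\to\infty$ and $k/n\to0$.

Pickands \cite{Pic} introduced an estimator built on a ratio of two spacings, and its asymptotic normality was proved by Dekkers and de Haan \cite{DH}. Gardes and Girard \cite{GG,GG2} brought the sample maximum into this ratio. Their estimator $\hat\xi_{k,n}$ is the solution $\theta$ of
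\begin{equation}\label{GGdef}
\frac{\varphi_\theta(1/k')}{\varphi_\theta(1/k)}\cdot\frac{X_{n-k+1,n}-X_{n,n}}{X_{n-k'+1,n}-X_{n,n}}=1,
\end{equation}
where $k/k'\to c>1$. Their main result \cite[Theorem 2]{GG} rests on two hypotheses. The first one is
\begin{itemize}
\item[$(H1)$] $U$ is differentiable and $U'(s)=s^{\xi-1}\ell(s)$ with $\ell>0$ slowly varying.
\end{itemize}
The second one, $(H2)$, prescribes a rate in the slow variation of $\ell$, and thereby limits the growth of $k$. The conclusion, for $k=ck'$, can be written as
\begin{equation}\label{GGlaw}
V_k(\xi)(\hat\xi_{k,n}-\xi)\cvloi\zeta_\xi,
\end{equation}
where, with $E$ standard exponential and $N$ standard Gaussian,
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c|c|c}
&\xi>0&\xi=0&-1/2<\xi<0&\xi<-1/2\\ \hline
V_k(\xi)&(\ln k)/\xi&\ln^2k&k^{-\xi}/|\xi|&2\sqrt k\\
\zeta_\xi&-\ln E&-2\ln E&\frac{c^{-\xi}-1}{|\xi|\ln c}(1-E^{-\xi})&\frac{2\xi\sqrt{c-1}}{\ln c}N
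\end{array}
\]
No explicit limit is given there for $\xi=-1/2$.

Other estimators reach the rate $\sqrt k$ under a second order condition. For location and scale invariant estimators, the benchmark variance is $\nu^2(\xi)$, where
\[
\nu(\theta)=\max(1+\theta,-\theta).
\]
It is attained by the maximum likelihood estimator when $\xi>-1/2$ (Smith \cite{Smi}; Drees, Ferreira and de Haan \cite{DFH}) and when $-1<\xi\le-1/2$ (Zhou \cite{Zho}), and by the estimator of Falk \cite{Fal} when $\xi<-1/2$. Drees \cite{Dre95} and Segers \cite{Seg} minimize the variance of combinations of Pickands type statistics by means of estimated weights.

Less is known under (\ref{first}) alone. The closest results are those of Cs\"org\H{o} and Viharos for $\xi>0$. They showed that Hill's estimator is not asymptotically normal over the whole domain of attraction \cite{CV95}, whereas suitably centered least squares estimators are, at the price of a larger variance \cite{CV97}; see also \cite{CV98}. To our knowledge, no estimator has been shown to combine normality over all the domains of attraction with the optimal variance.

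We construct such an estimator in Section 2. Its limit law is stated in Section 3, together with a sharp form of (\ref{GGlaw}) and some examples. The main results are proved in Section 4, and the lemmas in the Appendix.

\section{Estimation of the extreme value index}

Following Drees \cite{Dre98}, we write the estimator as a functional of the tail quantile function
\[
Q_n(t)=X_{n-\lceil kt\rceil+1,n},\qquad 0<t\le1.
\]
Up to location and scale, $Q_n$ is close to $z_\xi$, where $z_\theta(t)=\varphi_\theta(1/t)$. We put $\dot z_\theta=\partial z_\theta/\partial\theta$ and
\[
\langle f,g\rangle=\int_0^1f(t)g(t)\,dt,\qquad \|f\|=\int_0^1|f(t)|\,{\rm e}^{-\ln^2t}dt.
\]
The functional is defined in three steps, for any function $q$ with $\|q\|<\infty$.

\medskip\noindent\underline{A Pickands ratio of block means.} Let $m_j(q)=\int_1^2q(2^{-j}u)\,du$ for $j=1,2,3$, and suppose that $m_1(q)<m_2(q)<m_3(q)$. Since $z_\theta(t/2)=2^\theta z_\theta(t)+\varphi_\theta(2)$, exactly one function $\mu+\sigma z_\theta$ with $\sigma>0$ has the same three means as $q$. Its parameters are
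\[
\theta(q)=\frac1{\ln2}\ln\frac{m_3(q)-m_2(q)}{m_2(q)-m_1(q)},\qquad
\sigma(q)=\frac{m_2(q)-m_1(q)}{m_2(z_{\theta(q)})-m_1(z_{\theta(q)})},
\]
and $\mu(q)=m_1(q)-\sigma(q)m_1(z_{\theta(q)})$. They are smooth functions of the three means. The residual of this fit is
\[
r(q)=\frac{q-\mu(q)}{\sigma(q)}-z_{\theta(q)}.
\]

\noindent\underline{A linear correction.} Fix a non-decreasing $C^\infty$ function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $0<t<1$, $L\ge3$ and $\nu=\nu(\theta)$, let
\[
\kappa_\theta(t)=\nu\int_t^1u^{\nu-2}du,\qquad
\chi_L(t)=\chi\big(L\ln(1/t)\big)\,\chi\big(L/\ln(1/t)\big),\qquad
\kappa_{\theta,L}=\frac{\chi_L\kappa_\theta}{\langle\chi_L,\kappa_\theta\rangle}.
\]
Both $\kappa_\theta$ and $\kappa_{\theta,L}$ are probability densities on $(0,1)$. The weights
\[
\Psi_{\theta,L}(t)=t^{1+\theta}\big(t\kappa_{\theta,L}(t)\big)',\qquad\psi_{\theta,L}=\Psi_{\theta,L}'
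\]
are smooth and vanish outside $[{\rm e}^{-L},{\rm e}^{-1/L}]$. We extend them by zero to $\R$ and set
\[
T_L(q)=\theta(q)+\langle r(q),\psi_{\theta(q),L}\rangle.
\]

\noindent\underline{The choice of $L$.} The cut-off is made sharper when the fit is better:
\[
T(q)=T_{\Lambda(\|r(q)\|)}(q),\qquad\Lambda(x)=3+\big[\ln\ln({\rm e}+1/x)\big]^{1/3}.
\]
By convention, $T(q)=\theta(q)$ if $\|r(q)\|=0$, and $T(q)=0$ if the three means are not strictly increasing.

\medskip
The estimator and its deterministic counterpart are
\[
\tilde\xi_{k,n}=T(Q_n),\qquad\xi_F(s)=T\big(t\mapsto U(s/t)\big).
\]
Since $T(\alpha+\beta q)=T(q)$ for $\beta>0$, the estimator is location and scale invariant. It is also explicit. With $\hat\theta=\theta(Q_n)$ and $\hat L=\Lambda(\|r(Q_n)\|)$, Lemma \ref{lemw} i) below and a summation by parts give
\[
\tilde\xi_{k,n}=\hat\theta+\frac1{\sigma(Q_n)}\sum_{i=1}^{k-1}\Psi_{\hat\theta,\hat L}(i/k)\,(X_{n-i+1,n}-X_{n-i,n}).
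\]
The weights are chosen for the following two properties. The first makes the correction cancel the error of $\hat\theta$, and the second gives the variance.

\begin{lem}\label{lemw}\
\begin{itemize}
\item[i)] If $f\in C^2(0,1)$, then $\langle f,\psi_{\theta,L}\rangle=\int_0^1t\,(t^{1+\theta}f'(t))'\kappa_{\theta,L}(t)\,dt$. In particular, $\langle1,\psi_{\theta,L}\rangle=\langle z_\theta,\psi_{\theta,L}\rangle=0$ and $\langle\dot z_\theta,\psi_{\theta,L}\rangle=1$.
\item[ii)] Let $g_{\theta,L}(y)=\int_y^1t^{-1-\theta}\psi_{\theta,L}(t)\,dt$. As $L\to\infty$, $\int_0^1g_{\theta,L}^2\to\nu^2(\theta)$, uniformly for $\theta$ in compact subsets of $\R$.
\end{itemize}
\end{lem}

The first two steps use known ideas: Le Cam's one-step correction \cite{vdV}, weights depending on a pilot estimate \cite{Dre95,Seg}, kernel estimators of the index \cite{CDM,GLW}, and the normality of $L$-statistics with smooth weights under irregular distributions \cite{Sti,Boo}. The new ingredient is the third step. Efficiency requires $L\to\infty$, but the weights then concentrate near $X_{n-k+1,n}$ and become sensitive to the irregularities of $U$. Under (\ref{first}), these may vanish arbitrarily slowly. We therefore tie $L$ to their observed size, through a function $\Lambda$ so flat that the randomness of $\hat L$ is negligible.

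\section{Main results}

\subsection{Asymptotic properties}

Our main result has no assumption other than the one which defines $\xi$.

\begin{theo}\label{main}
Let $F$ satisfy (\ref{first}) for some $\xi\in\R$. Then $\xi_F(s)\to\xi$ as $s\to\infty$ and, for every intermediate sequence $k$,
\[
\sqrt k\,\big(\tilde\xi_{k,n}-\xi_F(n/k)\big)\cvloi\mathcal N\big(0,\nu^2(\xi)\big).
\]
\end{theo}

Whether the estimator can be centered at $\xi$ is thus a purely deterministic question.

\begin{cor}\label{bias}
Let $F$ satisfy (\ref{first}), let $k$ be intermediate and write $\nu=\nu(\xi)$.
\begin{itemize}
\item[i)] $\sqrt k(\tilde\xi_{k,n}-\xi)$ converges in distribution if and only if $\sqrt k(\xi_F(n/k)-\xi)$ has a finite limit $\lambda$. The limit law is then $\mathcal N(\lambda,\nu^2)$.
\item[ii)] Suppose that, for some $\rho\le0$ and some function $A\to0$ of constant sign,
\begin{equation}\label{second}
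\lim_{s\to\infty}\frac1{A(s)}\left\{\frac{U(sx)-U(s)}{a(s)}-\varphi_\xi(x)\right\}=H(x):=\int_1^xu^{\xi-1}\varphi_\rho(u)\,du
\end{equation}
for all $x>0$. Then $\displaystyle\xi_F(s)-\xi\sim\frac{\nu}{(1-\rho)(\nu-\rho)}\,A(s)$.
\end{itemize}
\end{cor}

\begin{rem}\
\begin{itemize}
\item[i)] For $\xi>-1/2$, the variance $\nu^2$ and the bias in Corollary \ref{bias} ii) are those of the maximum likelihood estimator \cite[Corollary 2.1]{DFH}. Nothing is therefore lost asymptotically where the classical theory applies. For $\xi<-1/2$, the variance of $\hat\xi_{k,n}$ given by (\ref{GGlaw}) exceeds ours by the factor $(c-1)/\ln^2c>1.54$.
\item[ii)] The variance is optimal in the following classical sense. Consider the generalized Pareto laws $U=\varphi_\theta$, for which $\xi_F\equiv\theta$. Let $S_n$ be a location and scale invariant function of the $k$ largest observations, with $\sqrt k(S_n-\theta)\cvloi\mathcal N(0,v(\theta))$ for all $\theta$ in an interval. Then $v\ge\nu^2$ almost everywhere on this interval. Indeed, by threshold stability, $S_n$ may be regarded as an estimator computed from $k-1$ independent generalized Pareto variables $Z_i$ with shape $\theta$ and arbitrary scale $\sigma$. For $\theta>-1/2$, the information bound for $\theta$ in this model is $(1+\theta)^2$, see \cite{Smi}. For $\theta<0$, in the submodel $\sigma=-\theta$, the variables $-\ln(1-Z_i)$ are exponential with mean $|\theta|$, and the bound is $\theta^2$. The claim follows from the almost everywhere convolution theorem \cite[Theorem 8.9]{vdV}.
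\item[iii)] The function $\Lambda$ grows very slowly. Theorem \ref{main} is an asymptotic statement, and we make no claim about finite sample performance.
\end{itemize}
\end{rem}

We now return to the estimator $\hat\xi_{k,n}$. Equation (\ref{GGdef}) is equivalent to $h_n(\theta)=\ln R_n$, with
\[
h_n(\theta)=\ln\frac{\varphi_\theta(k')}{\varphi_{-\theta}(k/k')},\qquad
R_n=\frac{X_{n,n}-X_{n-k'+1,n}}{X_{n-k'+1,n}-X_{n-k+1,n}}.
\]
Let $R_n^\circ$ be the same ratio with $U(n/i)$ in place of $X_{n-i+1,n}$, and define $\xi_n^\circ$ by $h_n(\xi_n^\circ)=\ln R_n^\circ$. Under $(H1)$, put
\[
\ell_n=\frac{\ell(n)}{\ell(n/k)},\qquad\lambda_n=\frac{nU'(n)}{U(n)-U(n/k')}.
\]
The next result does not use $(H2)$.

\begin{theo}\label{orig}
Let $F$ satisfy (\ref{first}), let $k$ be intermediate and let $k/k'\to c>1$. If $\xi\le0$, assume also $(H1)$. There exist random variables $(E_n,N_n)\cvloi(E,N)$, with $E$ and $N$ independent, such that
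\[
\hat\xi_{k,n}-\xi_n^\circ=
\begin{cases}
\dfrac{\xi}{\ln k}\,\{-\ln E_n+\oP(1)\}&\text{if }\xi>0,\\[3mm]
\dfrac{\lambda_n}{h_n'(\xi_n^\circ)}\,\{-\ln E_n+\oP(1)\}&\text{if }\xi=0,
\end{cases}
\]
and, if $\xi<0$,
\[
\hat\xi_{k,n}-\xi_n^\circ=\frac{c^{-\xi}-1}{\ln c}\,\ell_nk^\xi\{1-E_n^{-\xi}+\oP(1)\}+\frac{\xi\sqrt{c-1}}{\sqrt k\,\ln c}\{N_n+\oP(1)\}.
\]
\end{theo}

\begin{cor}\label{iff}
Let the conditions of Theorem \ref{orig} hold.
\begin{itemize}
\item[i)] For $\xi\ne-1/2$, the convergence (\ref{GGlaw}) holds if and only if $V_k(\xi)(\xi_n^\circ-\xi)\to0$ and, in the case $-1/2<\xi\le0$, also $\ell_n\to1$. For $\xi>0$, the condition reduces to $U(n)\sim k^\xi U(n/k)$.
\item[ii)] If $\xi=-1/2$ and $\ell_n\to l\in[0,\infty)$, then
\[
\sqrt k\,(\hat\xi_{k,n}-\xi_n^\circ)\cvloi\frac{2l(\sqrt c-1)(1-\sqrt E)+\sqrt{c-1}\,N}{2\ln c}.
\]
\end{itemize}
\end{cor}

The case $\xi>0$ of Theorem \ref{orig} parallels the Gumbel limit of de Haan and Resnick \cite{HR} for their estimator based on two order statistics.

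\subsection{Examples}

Model A of \cite{GG} is $(H1)$ with $\ell(s)=\alpha+\alpha's^{-\beta}+o(s^{-\beta})$, where $\alpha,\beta>0$ and $\alpha'\ne0$. Integration shows that (\ref{second}) holds with $a(s)=sU'(s)$, $\rho=-\beta$ and $A(s)=-\beta\alpha's^{-\beta}/\alpha$. Taking $k$ of order $n^{2\beta/(2\beta+1)}$ gives $\tilde\xi_{k,n}$ the usual rate $n^{\beta/(2\beta+1)}$, whatever $\xi$. The rate obtained for $\hat\xi_{k,n}$ in \cite[Corollary 1]{GG} is $\ln n$ if $\xi>0$ and $\ln^2n$ if $\xi=0$.

Theorem \ref{main} also covers laws with atoms or gaps, such as that of the integer part of any variable with index $\xi>0$. Atoms and gaps can destroy the limit laws of the earlier estimators, as the next result shows. Here $\hat\xi^{ML}$ is the first component of any solution $(\hat\xi^{ML},\hat\sigma^{ML})$ of the generalized Pareto likelihood equations, for the excesses over $X_{n-k+1,n}$, such that $(\hat\xi^{ML},\hat\sigma^{ML}/a(n/k))\to(\xi,1)$ in probability.

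\begin{prop}\label{counter}
Let $k=\lfloor\sqrt n\rfloor$ and $k/k'\to c>1$. Consider $\hat\xi^{ML}$ if $\xi>0$, and $\hat\xi_{k,n}$ if $\xi\le0$. For every $\xi$ there exists $F$ satisfying (\ref{first}) for which this estimator, after a deterministic affine normalization, converges along a subsequence to the uniform law on $\{-1,1\}$.
\end{prop}

By convergence of types, no deterministic affine normalization can then produce a continuous limit law. Hence Theorem \ref{main} fails for the maximum likelihood estimator, and $(H1)$ cannot simply be deleted from Theorem \ref{orig}.

\section{Proofs of the main results}

We take $X_i=U(1/W_i)$ with $W_1,\dots,W_n$ independent and uniform on $(0,1)$, so that $X_{n-i+1,n}=U(1/W_{i,n})$. The letter $C$ denotes a constant which may change from line to line.

\subsection{Preliminary results}

If $g$ vanishes on $(0,{\rm e}^{-L})$, then
\begin{equation}\label{dual}
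\langle|f|,|g|\rangle\le{\rm e}^{L^2}\|f\|\sup|g|.
\end{equation}
As $x\downarrow0$, we have $\Lambda(x)\to\infty$, ${\rm e}^{\Lambda^2(x)}=[\ln(1/x)]^{o(1)}$ and $x|\Lambda'(x)|=O(1/\ln(1/x))$. Hence, for every $C$,
\begin{equation}\label{flat}
{\rm e}^{\Lambda^2(x)+C\Lambda(x)}\,\big(x+x|\Lambda'(x)|\big)\to0\qquad\text{as }x\downarrow0.
\end{equation}
We also need bounds on the weights.

\begin{lem}\label{lemb}
For each compact interval $I$ there exists $C$ such that, for $\theta,\theta'\in I$ and $L\ge3$,
\begin{itemize}
\item[i)] $|\psi_{\theta,L}|+|\psi'_{\theta,L}|+|\partial_L\psi_{\theta,L}|\le{\rm e}^{CL}$ and $|\psi_{\theta',L}-\psi_{\theta,L}|\le{\rm e}^{CL}|\theta'-\theta|$ everywhere;
\item[ii)] $\int_0^1t^{-\theta-1/4}|\psi_{\theta,L}(t)|\,dt\le C$.
\end{itemize}
\end{lem}

The next lemma is the key step. Its remainder is negligible with respect to the perturbation $f$, even when $f$ is far smaller than the distance from $q_n$ to $z_{\theta_n}$.

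\begin{lem}\label{lemd}
Let $(\theta_n)$ be bounded, and let $q_n$ satisfy $\theta(q_n)=\theta_n$, $\mu(q_n)=0$ and $\sigma(q_n)=1$. Let $\varepsilon_n>0$ be such that $x_n:=\|q_n-z_{\theta_n}\|+\varepsilon_n\to0$. Then, for every $M>0$,
\[
\sup_{\|f\|\le M\varepsilon_n}\big|T(q_n+f)-T(q_n)-\langle f,\psi_{\theta_n,\Lambda(x_n)}\rangle\big|=o(\varepsilon_n).
\]
\end{lem}

\subsection{Proof of Theorem \ref{main}}

Let $u_s(t)=[U(s/t)-U(s)]/a(s)$. We use the following standard bound.

\begin{lem}\label{lemp}
Under (\ref{first}), there exist $C,p>0$ such that $|u_s(t)|\le Ct^{-p}$ for all $t\in(0,2]$ and all large $s$.
\end{lem}

By dominated convergence, $\|u_s-z_\xi\|\to0$. It follows that
\[
(\theta(u_s),\mu(u_s),\sigma(u_s))\to(\xi,0,1)\qquad\text{and}\qquad\|r(u_s)\|\to0.
\]
Then (\ref{dual}), (\ref{flat}) and Lemma \ref{lemb} i) give $T(u_s)-\theta(u_s)\to0$. Since $\xi_F(s)=T(u_s)$, the first assertion of the theorem is proved.

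For the second one, put $\theta_n=\theta(u_{n/k})$ and
\[
q_n=\frac{u_{n/k}-\mu(u_{n/k})}{\sigma(u_{n/k})},\qquad r_n=q_n-z_{\theta_n},\qquad x_n=\|r_n\|+k^{-1/2},\qquad L_n=\Lambda(x_n).
\]
Write $\Psi_n$ and $\psi_n$ for the weights with parameters $(\theta_n,L_n)$. All these quantities are deterministic. We have $\theta_n\to\xi$, $L_n\to\infty$ and, by (\ref{flat}),
\begin{equation}\label{small}
{\rm e}^{L_n^2+CL_n}\big(\|r_n\|+k^{-1/2}\big)\to0\qquad\text{for every }C.
\end{equation}
The function $q_n$ is non-increasing on $(0,n/k)$. Let $\pi_n$ be the Stieltjes measure of $-q_n$ on $(0,2)$. For large $n$, Lemma \ref{lemp} yields
\begin{equation}\label{growth}
|q_n(t)|+\pi_n([t,2))\le Ct^{-p},\qquad0<t<2.
\end{equation}
Let $Y_i=nW_i/k$ and
\[
\tau_n(t)=Y_{\lceil kt\rceil,n},\qquad G_n(y)=\frac1k\sum_{i=1}^n\ind\{Y_i\le y\},\qquad\Delta_n=\sup_{0\le y\le2}|G_n(y)-y|.
\]
Note that $\tau_n(t)\le y$ if and only if $t\le G_n(y)$. By invariance, $\tilde\xi_{k,n}=T(q_n\circ\tau_n)$ and $\xi_F(n/k)=T(q_n)$. The next lemma relies on the monotonicity of $q_n$ in place of smoothness.

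\begin{lem}\label{leml}
$\Delta_n=\OP(k^{-1/2})$ and $\|q_n\circ\tau_n-q_n\|=\OP(k^{-1/2})$.
\end{lem}

Lemma \ref{lemd} with $\varepsilon_n=k^{-1/2}$ now gives
\begin{equation}\label{step0}
\tilde\xi_{k,n}-\xi_F(n/k)=\langle q_n\circ\tau_n-q_n,\psi_n\rangle+\oP(k^{-1/2}).
\end{equation}

\noindent\underline{Reduction to a sum of independent variables.} Almost surely, no $Y_i$ is a discontinuity point of $q_n$. Hence, on the event $\{\Delta_n<1\}$ and for almost every $t\in(0,1)$,
\[
q_n(\tau_n(t))-q_n(t)=\int\big(\ind\{t\le G_n(y)\}-\ind\{t\le y\}\big)\,\pi_n(dy).
\]
Fubini's theorem gives the usual representation of an $L$-statistic (see \cite{Boo}):
\[
\langle q_n\circ\tau_n-q_n,\psi_n\rangle=\int\big[\Psi_n(G_n(y))-\Psi_n(y)\big]\,\pi_n(dy).
\]
By (\ref{small}), we have $\Delta_n<{\rm e}^{-L_n}/2$ with probability tending to one. On this event, $\Psi_n(G_n(y))$, $\Psi_n(y)$ and $\psi_n(y)$ all vanish for $y<{\rm e}^{-L_n}/2$. By Taylor's formula, replacing the integrand by $\psi_n(y)(G_n(y)-y)$ causes an error of at most
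\[
\sup|\psi_n'|\;\Delta_n^2\;\pi_n\big([{\rm e}^{-L_n}/2,2)\big)\le{\rm e}^{CL_n}\Delta_n^2=\oP(k^{-1/2}),
\]
where we used Lemma \ref{lemb} i), (\ref{growth}) and (\ref{small}). Let $g_n(y)=\int_{[y,2)}\psi_n\,d\pi_n$ for $y<1$, and $g_n(y)=0$ for $y\ge1$. Since $\E\,G_n(y)=y$, relation (\ref{step0}) becomes
\begin{equation}\label{sum}
\sqrt k\,\big(\tilde\xi_{k,n}-\xi_F(n/k)\big)=\frac1{\sqrt k}\sum_{i=1}^n\big[g_n(Y_i)-\E\,g_n(Y_i)\big]+\oP(1).
\end{equation}

\noindent\underline{The variance.} By Lemma \ref{lemb} i) and (\ref{growth}), both $|g_n|$ and $|g_{\theta_n,L_n}|$ are at most ${\rm e}^{CL_n}$. Since $\pi_n(dt)=t^{-1-\theta_n}dt-dr_n(t)$, an integration by parts shows that, for almost every $y\in(0,1)$,
\[
g_n(y)-g_{\theta_n,L_n}(y)=\psi_n(y)r_n(y)+\int_y^1\psi_n'(t)r_n(t)\,dt.
\]
By (\ref{dual}), the $L^1(0,1)$ norm of this difference is at most ${\rm e}^{L_n^2+CL_n}\|r_n\|$. Multiplying by the uniform bound and using (\ref{small}), we obtain
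\[
\int_0^1(g_n-g_{\theta_n,L_n})^2\le{\rm e}^{L_n^2+CL_n}\|r_n\|\to0.
\]
Lemma \ref{lemw} ii) and the continuity of $\nu$ then give $\int_0^1g_n^2\to\nu^2(\xi)$. As $Y_i$ is uniform on $(0,n/k)$, the normalized sum in (\ref{sum}) has variance
\[
\int_0^1g_n^2-\frac kn\left(\int_0^1g_n\right)^2\to\nu^2(\xi).
\]
Its terms are independent, centered and bounded by $2{\rm e}^{CL_n}k^{-1/2}\to0$. Lindeberg's theorem completes the proof. \qed

\subsection{Proof of Corollary \ref{bias}}

Part i) is immediate from Theorem \ref{main}. For ii), we use the uniform version of (\ref{second}) due to Drees \cite[Lemma 2.1]{Dre98}; see also \cite[Theorem 2.3.6]{HF}. It provides functions $a_0>0$ and $A_0\sim A$, and a constant $C_0$, such that
\[
\frac{U(s/t)-U(s)}{a_0(s)}=z_\xi(t)+A_0(s)\big\{H(1/t)+C_0z_\xi(t)+o(1)\,t^{-\xi-1/4}\big\}
\]
as $s\to\infty$, with $o(1)$ uniform in $t\in(0,1]$. Along any sequence $s\to\infty$, apply Lemma \ref{lemd} with $q_n=z_\xi$ and $\varepsilon_n=|A_0(s)|$. With $L=\Lambda(|A_0(s)|)\to\infty$, Lemmas \ref{lemw} i) and \ref{lemb} ii) give
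\[
\xi_F(s)-\xi=A_0(s)\big\{\langle H(1/\cdot),\psi_{\xi,L}\rangle+o(1)\big\}.
\]
For $f(t)=H(1/t)$ we have $t^{1+\xi}f'(t)=-z_\rho(t)$. Thus, by Lemma \ref{lemw} i),
\[
\langle f,\psi_{\xi,L}\rangle=\int_0^1t^{-\rho}\kappa_{\xi,L}(t)\,dt\to\int_0^1t^{-\rho}\kappa_\xi(t)\,dt=\frac\nu{(1-\rho)(\nu-\rho)},
\]
which is the announced constant. \qed

\subsection{Proofs of Theorem \ref{orig} and Corollary \ref{iff}}

The following lemma transfers an expansion of $R_n$ to $\hat\xi_{k,n}$.

\begin{lem}\label{lemh}
The function $h_n$ is an increasing bijection of $\R$, with the following properties.
\begin{itemize}
\item[i)] If $w=h_n(\theta')-h_n(\theta)$, then $h_n'(\theta)(\theta'-\theta)=w\,{\rm e}^{v}$ for some $v$ with $|v|\le|w|$.
\item[ii)] Locally uniformly in $\theta>0$, $h_n(\theta)/\ln k\to\theta$ and $h_n'(\theta)/\ln k\to1$. Locally uniformly in $\theta<0$, $h_n(\theta)\to-\ln(c^{-\theta}-1)$ and $h_n'(\theta)\to\ln c/(1-c^\theta)$. If $\theta_n\ln k\to0$, then ${\rm e}^{h_n(\theta_n)}\sim\ln k/\ln c$ and $h_n'(\theta_n)\sim(\ln k)/2$.
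\end{itemize}
\end{lem}

\noindent{\bf Proof of Theorem \ref{orig}} $-$ Put
\[
E_n=nW_{1,n},\qquad\eta_i=\ln\frac i{nW_{i,n}},\qquad N_n=\sqrt{\frac k{c-1}}\,(\eta_{k'}-\eta_k).
\]
Then $X_{n-i+1,n}=U({\rm e}^{\eta_i}n/i)$, and $\eta_k$, $\eta_{k'}$ are $\OP(k^{-1/2})$. By R\'enyi's representation, $\ln(W_{k,n}/W_{k',n})=\sum_{i=k'}^{k-1}e_i/i$, where the $e_i$ are independent standard exponential variables, independent of $W_{1,n}/W_{k',n}$. Since $E_n={\rm e}^{-\eta_{k'}}k'W_{1,n}/W_{k',n}$, the joint convergence of $(E_n,N_n)$ follows.

\underline{If $\xi>0$}, then $U$ is regularly varying with index $\xi$. Hence
\begin{equation}\label{pos}
R_n^\circ\sim\frac{U(n)}{(c^\xi-1)U(n/k)}\qquad\text{and}\qquad\ln\frac{R_n}{R_n^\circ}=-\xi\ln E_n+\oP(1).
\end{equation}
Potter's bounds give $\ln R_n^\circ/\ln k\to\xi$. By Lemma \ref{lemh} ii), $\xi_n^\circ\to\xi$ and $\hat\xi_{k,n}\to\xi$ in probability. The mean value theorem applied to $h_n$ gives the result.

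\underline{If $\xi\le0$}, then $(H1)$ allows us to take $a(s)=sU'(s)=s^\xi\ell(s)$ in (\ref{first}), and
\begin{align*}
X_{n,n}-U(n)&=a(n)\{z_\xi(E_n)+\oP(1)\},\\
X_{n-i+1,n}-U(n/i)&=a(n/i)\,\eta_i\,\{1+\oP(1)\},\qquad i\in\{k',k\}.
\end{align*}
Moreover, $U(n/k')-U(n/k)\sim\varphi_\xi(c)a(n/k)$ and $a(n/k')\sim c^\xi a(n/k)$.

For $\xi=0$, the quantity $1/\lambda_n=\int_{1/k'}^1[\ell(nu)/\ell(n)]\,du/u$ tends to infinity, and it is $O(k^{1/4})$ by Potter's bounds. Also, $a(n/k')=O(U(n)-U(n/k'))$. The contributions of $\eta_k$ and $\eta_{k'}$ to $\ln R_n$ are therefore $\OP(k^{-1/2})=\oP(\lambda_n)$, and
\begin{equation}\label{zero}
\ln(R_n/R_n^\circ)=\lambda_n\{-\ln E_n+\oP(1)\}.
\end{equation}
Lemma \ref{lemh} i) gives the result.

For $\xi<0$, we have $U(n)-U(n/k')\sim a(n/k')/|\xi|$. Thus $\lambda_n\sim|\xi|c^{-\xi}\ell_nk^\xi\to0$ and $R_n^\circ\to1/(c^{-\xi}-1)$. Lemma \ref{lemh} ii) shows that $\xi_n^\circ\to\xi$ and $h_n'(\xi_n^\circ)\to\ln c/(1-c^\xi)$. Expanding the numerator and the denominator of $R_n$, we get
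\begin{align}
\ln\frac{R_n}{R_n^\circ}&=\lambda_n\{z_\xi(E_n)+\oP(1)\}+\xi\eta_{k'}-\frac{c^\xi\eta_{k'}-\eta_k}{\varphi_\xi(c)}+\oP(k^{-1/2})\nonumber\\
&=\lambda_n\{z_\xi(E_n)+\oP(1)\}+\frac{\xi(\eta_{k'}-\eta_k)}{1-c^\xi}+\oP(k^{-1/2}).\label{neg}
\end{align}
Since $|\xi|z_\xi(E_n)=1-E_n^{-\xi}$, Lemma \ref{lemh} i) again gives the result. \qed

\medskip\noindent{\bf Proof of Corollary \ref{iff}} $-$ Part ii) is read off from Theorem \ref{orig}. For i), note that $\ell_n=k^{o(1)}$ by Potter's bounds. In the expansion for $\xi<0$, the first term therefore dominates if $\xi>-1/2$, and the second if $\xi<-1/2$. In all cases,
\[
b_n^{-1}V_k(\xi)(\hat\xi_{k,n}-\xi_n^\circ)\cvloi\zeta_\xi,
\]
where $b_n=1$ if $\xi>0$ or $\xi<-1/2$, $b_n=\ell_n$ if $-1/2<\xi<0$, and $b_n=\lambda_n\ln^2k/[2h_n'(\xi_n^\circ)]$ if $\xi=0$. By convergence of types, (\ref{GGlaw}) holds if and only if $b_n\to1$ and $V_k(\xi)(\xi_n^\circ-\xi)\to0$.

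If $\xi=0$ and $\xi_n^\circ\ln^2k\to0$, Lemma \ref{lemh} ii) gives $2h_n'(\xi_n^\circ)\sim\ln k$ and $U(n)-U(n/k')\sim\ell(n/k)\ln k$, so that $b_n\sim\ell_n$. If $\xi>0$, then $(\xi_n^\circ-\xi)\ln k\to0$ is equivalent to $R_n^\circ\sim{\rm e}^{h_n(\xi)}$. Since ${\rm e}^{h_n(\xi)}\sim k^\xi/(c^\xi-1)$, the last assertion of i) follows from (\ref{pos}). \qed

\subsection{Proof of Proposition \ref{counter}}

Let $n_j=\lceil\exp(4^j)\rceil$ and $s_j=\ln(n_j/\lfloor\sqrt{n_j}\rfloor)$ for $j\ge1$. The intervals $I_j=(s_j-1/j,s_j+1/j]$ are disjoint. Define $b(s)=s_j-1/j$ on $(s_j-1/j,s_j]$, $b(s)=s_j+1/j$ on $(s_j,s_j+1/j]$, and $b(s)=s$ elsewhere. Let $U({\rm e}^s)=\varphi_\xi({\rm e}^{b(s)})$. Since $b$ is non-decreasing and left-continuous, this defines a distribution. Since $b(s)-s\to0$, it satisfies (\ref{first}) with $a(s)=s^\xi$.

Take $n=n_j$ and compare the sample with the generalized Pareto sample $\bar X_i=z_\xi(W_i)$. The difference $-\ln W_{k,n}-s_j$ is $\OP(k^{-1/2})$, and its sign $S_j$ is asymptotically uniform on $\{-1,1\}$. Hence
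\[
X_{n-k+1,n}-\bar X_{n-k+1,n}=W_{k,n}^{-\xi}\,\{S_j+\oP(1)\}/j.
\]
With probability tending to one, $-\ln W_{1,n}$ lies below $I_{j+1}$, and the $k$ largest observations of the two samples differ only at the ranks $i$ with $-\ln W_{i,n}\in I_j$. There are $\OP(k/j)$ such ranks, and the differences there are uniformly $\OP(W_{k,n}^{-\xi}/j)$. With probability tending to one, the ranks $1$ and $k'$ are not among them.

\underline{If $\xi\le0$}, relations (\ref{zero}) and (\ref{neg}) for the sample $(\bar X_i)$ show that its ratio $\bar R_n$ satisfies $\ln\bar R_n-h_n(\xi)=\OP(1/\ln k)=\oP(1/j)$. Therefore
\[
\ln R_n-h_n(\xi)=\frac{S_j+\oP(1)}{j\varphi_\xi(c)},
\]
and Lemma \ref{lemh} i) gives $j\varphi_\xi(c)h_n'(\xi)(\hat\xi_{k,n}-\xi)=S_j+\oP(1)$.

\underline{If $\xi>0$}, divide all excesses by $W_{k,n}^{-\xi}$. Those of $(\bar X_i)$ become an ordered sample of $k-1$ copies of $Z=z_\xi(W_1)$. Those of $(X_i)$ are obtained from them by subtracting a common amount $\{S_j+\oP(1)\}/j$, except at $\oP(k)$ ranks where the change is uniformly $\OP(1/j)$.

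Let ${\bf s}(y)$ be the score for $(\theta,\sigma)$ at $(\xi,1)$. The derivative in $y$ of the log-density is $-(1+\theta)/(\sigma+\theta y)$. Each of its partial derivatives in $(y,\theta,\sigma)$ is bounded on $y\ge0$, uniformly for $(\theta,\sigma)$ near $(\xi,1)$. Thus the average score of the perturbed sample is
\[
-j^{-1}\{S_j\,\E\,{\bf s}'(Z)+\oP(1)\}.
\]
For the same reason, its average Hessian converges in probability to minus the information matrix, uniformly on shrinking neighborhoods of $(\xi,1)$. Direct integration gives
\[
\E\,{\bf s}'(Z)=\E\,\frac{(Z-1,\ 1+\xi)^{\top}}{(1+\xi Z)^2}=\frac1{1+2\xi}\left(\frac{-\xi}{1+\xi},\ 1+\xi\right)^{\!\top}.
\]
The first row of the inverse information matrix is $((1+\xi)^2,-(1+\xi))$, see \cite{Smi}. Linearizing the likelihood equations yields $j(\hat\xi^{ML}-\xi)=(1+\xi)S_j+\oP(1)$. \qed

\bigskip
\begin{center}APPENDIX\end{center}

In the first two proofs, $\theta$ ranges over a compact interval, $\nu=\nu(\theta)\ge1/2$, $\D=t\,d/dt$ and $J=\langle\chi_L,\kappa_\theta\rangle$. We have
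\begin{equation}\label{kap}
0\le\kappa_\theta(t)\le2\nu(t^{-1/2}-1),\qquad\D\kappa_\theta=-\nu t^{\nu-1},\qquad(\D+1-\nu)\kappa_\theta=-\nu.
\end{equation}
The quantity $J$ is positive, continuous in $\theta$ and non-decreasing in $L$, so it is bounded away from zero. By (\ref{kap}), it tends to $1$ uniformly as $L\to\infty$. The derivatives of $\chi_L$ vanish outside the disjoint intervals $B_1=[{\rm e}^{-2/L},{\rm e}^{-1/L}]$ and $B_2=[{\rm e}^{-L},{\rm e}^{-L/2}]$. The length of $B_1$ is at most $1/L$ and, for $i=1,2$,
\begin{equation}\label{cut}
|\D^i\chi_L|\le CL^i\ \text{ and }\ \kappa_\theta\le C/L\ \text{ on }B_1,\qquad|\D^i\chi_L|\le CL^{-i}\ \text{ on }B_2.
\end{equation}
Finally, the definition of the weights can be rewritten as
\begin{equation}\label{psi}
t^{-\theta}\psi_{\theta,L}=(\D+1)(\D+1+\theta)\kappa_{\theta,L}.
\end{equation}

\medskip\noindent{\bf Proof of Lemma \ref{lemw}} $-$ i) Integrate by parts twice. There are no boundary terms, since $\kappa_{\theta,L}$ has compact support in $(0,1)$. The particular cases follow from $t^{1+\theta}z_\theta'(t)=-1$ and $t^{1+\theta}\dot z_\theta'(t)=\ln t$.

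ii) Write $\kappa=\kappa_{\theta,L}$, $f=(\D+1+\theta)\kappa$ and $w(y)=\int_y^1f(t)\,dt/t$. By (\ref{psi}), $g_{\theta,L}=w-f$, so that $g_{\theta,L}^2=f^2+(yw^2)'$. As $w$ is bounded and $w(1)=0$, we get $\int_0^1g_{\theta,L}^2=\int_0^1f^2$. Next, the identity $2\int_0^1\kappa\,\D\kappa=-\int_0^1\kappa^2$ shows that, for every real $\alpha$,
\[
\int_0^1(\D\kappa+\alpha\kappa)^2=\int_0^1(\D\kappa)^2+\alpha(\alpha-1)\int_0^1\kappa^2.
\]
The right-hand side is the same for $\alpha=1+\theta$ and $\alpha=-\theta$, and $1-\nu$ is one of these two numbers. Hence, by (\ref{kap}),
\[
\int_0^1g_{\theta,L}^2=\int_0^1\big[(\D+1-\nu)\kappa\big]^2=J^{-2}\int_0^1(\kappa_\theta\D\chi_L-\nu\chi_L)^2.
\]
Now $\int_0^1\chi_L^2\to1$, while (\ref{kap}) and (\ref{cut}) give
\[
\int_0^1(\kappa_\theta\D\chi_L)^2\le C\int_{B_1}dt+\frac C{L^2}\int_{B_2}\frac{dt}t\le\frac CL.
\]
The convergence is therefore uniform, including around $\theta=-1/2$. \qed

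\medskip\noindent{\bf Proof of Lemma \ref{lemb}} $-$ i) Treat $\theta$ and $\nu$ as separate variables. On the set $1/L\le\ln(1/t)\le L$, any partial derivative of fixed order of $\chi_L(t)$, $\kappa_\theta(t)$, $t^{1+\theta}$ or $1/J$ with respect to $(t,L,\theta,\nu)$ is bounded by a constant times a power of $L$ times a power of ${\rm e}^L$. It is thus bounded by ${\rm e}^{CL}$. The bounds follow from the product rule and from $|\nu(\theta')-\nu(\theta)|\le|\theta'-\theta|$.

ii) By (\ref{kap}), $|\D^i\kappa_\theta|\le Ct^{-1/2}$ for $i=0,1,2$. Then (\ref{cut}) and (\ref{psi}) give
\[
t^{-\theta}|\psi_{\theta,L}(t)|\le Ct^{-1/2}+CL\,\ind\{t\in B_1\},
\]
and it remains to integrate against $t^{-1/4}$. \qed

\medskip\noindent{\bf Proof of Lemma \ref{lemd}} $-$ All bounds below are uniform in $\|f\|\le M\varepsilon_n$. Put $L=\Lambda(x_n)$ and $r_n=q_n-z_{\theta_n}$. Let $(\theta^*,\mu^*,\sigma^*)$ and $r^*$ be the parameters and the residual of $q_n+f$.

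\underline{Expansion with $L$ fixed.} The three means of $q_n$ are those of $z_{\theta_n}$, so they stay in a compact subset of $\{m_1<m_2<m_3\}$. Since $|m_j(f)|\le C\|f\|$, we have
\[
|\theta^*-\theta_n|+|\mu^*|+|\sigma^*-1|=O(\varepsilon_n).
\]
The norms of $z_\theta$ and of its first two derivatives in $\theta$ are locally bounded. Therefore
\begin{equation}\label{res}
r^*-r_n=f-\frac{\mu^*}{\sigma^*}+\Big(\frac1{\sigma^*}-1\Big)z_{\theta_n}-(\theta^*-\theta_n)\dot z_{\theta_n}+R,
\end{equation}
where
\[
R=\Big(\frac1{\sigma^*}-1\Big)(r_n+f)-\big[z_{\theta^*}-z_{\theta_n}-(\theta^*-\theta_n)\dot z_{\theta_n}\big]
\]
satisfies $\|R\|=O(\varepsilon_nx_n)$. In particular, $\|r^*-r_n\|=O(\varepsilon_n)$ and $\|r^*\|=O(x_n)$. By (\ref{res}) and Lemma \ref{lemw} i),
\begin{align*}
T_L(q_n+f)-T_L(q_n)&=\theta^*-\theta_n+\langle r^*-r_n,\psi_{\theta_n,L}\rangle+\langle r^*,\psi_{\theta^*,L}-\psi_{\theta_n,L}\rangle\\
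&=\langle f,\psi_{\theta_n,L}\rangle+\langle R,\psi_{\theta_n,L}\rangle+\langle r^*,\psi_{\theta^*,L}-\psi_{\theta_n,L}\rangle.
\end{align*}
By (\ref{dual}) and Lemma \ref{lemb} i), the last two terms are $O({\rm e}^{L^2+CL}x_n\varepsilon_n)$. This is $o(\varepsilon_n)$ by (\ref{flat}).

\underline{Effect of the choice of $L$.} It remains to prove that $T(q)-T_L(q)=o(\varepsilon_n)$ for $q=q_n$ and for $q=q_n+f$. In both cases, $d=\|r(q)\|$ satisfies $|d-x_n|\le C\varepsilon_n$ and $d\le Cx_n$. If $d=0$, the difference is zero. Otherwise, by (\ref{dual}) and Lemma \ref{lemb} i),
\begin{align*}
|T(q)-T_L(q)|&=\left|\int_{x_n}^d\big\langle r(q),(\partial_L\psi)_{\theta(q),\Lambda(x)}\big\rangle\,\Lambda'(x)\,dx\right|\\
&\le d\,|\ln(d/x_n)|\sup_{0<x\le Cx_n}{\rm e}^{\Lambda^2(x)+C\Lambda(x)}\,x|\Lambda'(x)|.
\end{align*}
The supremum tends to zero by (\ref{flat}), and
\[
d\,|\ln(d/x_n)|\le|d-x_n|\max(1,d/x_n)=O(\varepsilon_n).
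\]
This proves the lemma. \qed

\medskip\noindent{\bf Proof of Lemma \ref{lemp}} $-$ Relation (\ref{first}) implies $a(2s)/a(s)\to2^\xi$. Fix $p>\max(\xi,0)$. For large $s$, we have $a(2s)\le2^pa(s)$ and $U(2s)-U(s)\le Ca(s)$. Summing dyadic increments gives $u_s(2^{-j})\le C2^{jp}$ for all $j\ge0$, and the bound on $(0,1]$ follows by monotonicity. On $[1,2]$, $|u_s(t)|\le|u_s(2)|$, which is bounded. \qed

\medskip\noindent{\bf Proof of Lemma \ref{leml}} $-$ The process $(G_n(y)-y)/(1-ky/n)$, $0\le y\le2$, is a centered martingale whose variance at $y=2$ is $O(1/k)$. Doob's inequality gives the first assertion.

Suppose that $\Delta_n<1/2$. The equivalence between $\tau_n(t)\le y$ and $t\le G_n(y)$ shows that $|\tau_n(t)-t|\le\Delta_n$ on $(0,1]$. We split the integral defining the norm at $2\Delta_n$.

On $(0,2\Delta_n]$, use (\ref{growth}) together with $\tau_n(t)\ge Y_{1,n}$ and ${\rm e}^{-\ln^2t}\le Ct^{2p}$. Since $1/Y_{1,n}=\OP(k)$, the contribution of this interval is at most
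\[
C\big(Y_{1,n}^{-p}\Delta_n^{2p+1}+\Delta_n^{p+1}\big)=\OP(k^{-1/2}).
\]
On $(2\Delta_n,1]$, we have $|q_n(\tau_n(t))-q_n(t)|\le\pi_n([t-\Delta_n,t+\Delta_n])$ and ${\rm e}^{-\ln^2t}\le Ct^{p+1}$. For fixed $y$, the points $t>2\Delta_n$ with $|t-y|\le\Delta_n$ form a set of length at most $2\Delta_n$, on which $t\le2y$. By Fubini's theorem and (\ref{growth}), the contribution is at most
\[
C\Delta_n\int y^{p+1}\pi_n(dy)\le C\Delta_n\int_0^2y^p\,\pi_n([y,2))\,dy\le C\Delta_n,
\]
which is again $\OP(k^{-1/2})$. \qed

\medskip\noindent{\bf Proof of Lemma \ref{lemh}} $-$ We have
\[
h_n(\theta)=\ln\int_0^{\ln k'}{\rm e}^{\theta u}du-\ln\int_0^{\ln(k/k')}{\rm e}^{-\theta u}du.
\]
Let $Z_1$ and $Z_2$ have densities proportional to these two integrands on the respective intervals. Then $h_n'=\E Z_1+\E Z_2>0$ and $h_n''={\rm Var}\,Z_1-{\rm Var}\,Z_2$. Also, $h_n(\theta)\to\pm\infty$ as $\theta\to\pm\infty$.

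Given $Z_i>x$, the variable $Z_i-x$ has the law of $Z_i$ truncated further on the right. Thus $\E(Z_i-x)_+\le\E Z_i\;{\rm P}(Z_i>x)$, and integration in $x$ gives $\E Z_i^2\le2(\E Z_i)^2$. It follows that $|h_n''|\le(h_n')^2$, which means that $\ln(h_n^{-1})'$ is $1$-Lipschitz. The mean value theorem applied to $h_n^{-1}$ proves i).

For $\theta\ne0$, the limits in ii) follow from the formula
\[
h_n(\theta)=\ln\frac{(k')^\theta-1}{1-(k/k')^{-\theta}}
\]
and its derivative. If $\theta_n\ln k\to0$, both integrands above tend uniformly to $1$, which gives the last two equivalences. \qed

\end{document}
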